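# A 4/3-Power Law for the Error of Spatially Clustered Coefficient Regression on Uniform Random Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatially clustered coefficient (SCC) regression fuses regression coefficients along the minimum spanning tree of the observed locations. We ask what kind of spatial smoothness this penalty measures. We consider $n$ uniform locations in the unit square, Gaussian errors, an arbitrary bounded coefficient surface $\beta$, and bounded, locally nondegenerate covariates that include an intercept. We show that the mean squared error of the best-tuned SCC estimator is, in probability, of the same order as

$$K_n=\inf_g\big\{\|\beta-g\|_2^2+n^{-1/2}\|\nabla g\|_{4/3}\big\},$$

whenever $n^{-1}\log n\le K_n\le(\log n)^{-26}$. Thus the tree penalty acts as a Sobolev penalty of exponent $4/3$ rather than as a total variation. The upper and lower bounds match for each individual surface, with no logarithmic gap. In this setting, a fixed nonconstant surface is estimated at rate $n^{-1/2}$ if and only if it belongs to $W^{1,4/3}$, and none is estimated faster. We also obtain the order of the error for clusters with irregular boundaries and for linear fronts of finite width. The proofs use critical continuum percolation and require no restricted eigenvalue condition.

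**Keywords:** Continuum percolation; Fused lasso; Maxiset; Minimum spanning tree; Varying coefficient regression.

## 1. Introduction

In many environmental datasets, the relationship between a response and its covariates changes over space. It may drift slowly, jump at the border of a region, or turn over within a narrow front between two water masses. Li and Sang (2019) introduced SCC regression for such data. The method penalizes absolute differences of coefficients along the Euclidean minimum spanning tree (MST) of the locations, which reduces estimation to an ordinary lasso.

Their simulations contain two findings that call for an explanation. SCC was designed for clustered coefficients, yet it did well on smoothly varying ones. On clustered coefficients, however, nearest-neighbor graphs roughly halved its error. A fusion penalty is usually read as a discrete total variation, but a tree omits most pairs of neighbors, and it is not evident that this reading survives. Our question is which functional of the coefficient surface determines the error of SCC.

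Existing theory does not identify such a functional. For denoising on a grid, the oracle inequality of Hütter and Rigollet (2016) bounds the error, up to logarithms, by a trade-off between approximation and total variation. Padilla et al. (2020) obtain the planar rate $n^{-1/2}$, up to logarithms, for piecewise Lipschitz signals on nearest-neighbor graphs. For trees, Padilla et al. (2018) prove the rate $(v/n)^{2/3}$ for signals of variation $v$ along the tree, and show that it is minimax over that class for bounded degrees. At the usual spatial scaling $v\asymp\sqrt n$, this gives $n^{-1/3}$. Ortelli and van de Geer (2018) treat trees assembled from paths, Fan and Guan (2018) study $\ell_0$ fusion, and Chatterjee and Ghoshal (2026) give pointwise formulas for fitted values on general graphs. In spatial regression, the bounds of Li and Sang (2019) assume a restricted eigenvalue condition whose verification they leave open. Lin et al. (2020) and Huang and Sang (2025) analyze concave and Bayesian alternatives.

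In this article, we show that for uniform planar locations the governing functional is $\int|\nabla g|^{4/3}$. Under conditions on the design and the range of tuning given in Section 2.3, it determines the error of SCC up to constants for each bounded surface. To our knowledge, no such characterization was previously available. The geometric input comes from Aizenman et al. (1999), who used critical percolation to control the branches of the planar MST. We adapt two of their ideas: few branches cross an annulus, and percolation circuits force branches through a bottleneck.

Section 2 states the model and the main results. Section 3 applies them to clusters, smooth surfaces and fronts, and Section 4 discusses their scope. All proofs are in the supplementary materials that follow.

## 2. Methodology

### 2.1. SCC Model

Let $Q=[0,1]^2$. At each location $s_i\in Q$ we have one observation

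$$y_i=x_i^{\mathrm T}\beta(s_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $\beta:Q\to\mathbb R^p$. Let $\mathbb E$ be the edge set of the Euclidean MST. For $b=(b_1,\dots,b_n)$ with $b_i\in\mathbb R^p$, put $\mathrm{TV}(b)=\sum_{(i,j)\in\mathbb E}|b_i-b_j|_1$. The SCC estimator $\hat b=\hat b(\lambda)$ minimizes

$$\frac1n\sum_{i=1}^n(y_i-x_i^{\mathrm T}b_i)^2+\lambda\,\mathrm{TV}(b).\tag{1}$$

Its error is $\mathrm{MSE}(\lambda)=n^{-1}\sum_i|\hat b_i-\beta(s_i)|^2$, where $|\cdot|$ is the Euclidean norm. If (1) has several minimizers, our bounds hold for all of them.

**Assumption 1.** (a) The locations are independent and uniform on $Q$. (b) The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the locations and covariates. (c) The surface $\beta$ is Borel measurable, $x_{i1}=1$, and $|x_i|\le L$ and $|\beta(s)|\le L$ for all $i$ and $s$.

**Assumption 2.** There is a $\sigma$-field $\mathcal F$, containing the locations, given which the $x_i$ are independent and $E(x_ix_i^{\mathrm T}\mid\mathcal F)\succeq\kappa I_p$, where $\kappa>0$.

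Assumption 1 allows any spatial dependence among the covariates. Assumption 2 is used only for upper bounds. It holds for the intercept-only model, and for covariates formed by adding independent, bounded, nondegenerate noise to a bounded spatial field.

Throughout, $\eta\in(0,1)$ is a fixed failure probability. Unless stated otherwise, the positive constants $c$, $C$ and $n_0$ depend only on $\eta,p,L,\sigma$ and, where Assumption 2 is used, $\kappa$. In particular, $\beta$ and $\lambda$ may vary with $n$.

### 2.2. The Effective Penalty

Define a discrete and a continuum approximation cost,

$$J_n(\lambda)=\min_b\Big\{\frac1n\sum_i|b_i-\beta(s_i)|^2+\lambda\,\mathrm{TV}(b)\Big\},$$

$$J(\lambda)=\inf_g\Big\{\int_Q|\beta-g|^2+\lambda^{2/3}\int_Q|\nabla g|^{4/3}\Big\}.$$

Here $g$ ranges over $W^{1,4/3}(Q;\mathbb R^p)$, the functions with a weak gradient in $L^{4/3}$.

**Proposition 1.** Suppose that Assumption 1 holds, $n\ge n_0$ and $n\lambda\ge(\log n)^2$. With probability at least $1-\eta$,

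$$cJ(\lambda)-n^{-1}\le J_n(\lambda)\le CJ(\lambda).$$

A heuristic calculation explains the exponent. Suppose that $\beta$ has slope $a$, and cut the tree into pieces of diameter $r$. This should take about $r^{-2}$ cuts, each carrying a jump of size $ar$. The cost is then $a^2r^2+\lambda a/r$, whose minimum over $r$ is of order $\lambda^{2/3}a^{4/3}$. On a grid, a piece is charged for its whole perimeter. On a tree, it is charged for only a few edges.

### 2.3. Theoretical Properties

Let $R_n(\lambda)=(n\lambda)^{-2}+J(\lambda)$. The first theorem describes the error along the tuning path.

**Theorem 1.** Suppose that Assumption 1 holds, $n\ge n_0$, $n\lambda\ge(\log n)^{13}$ and $R_n(\lambda)\ge n^{-1}\log n$. With probability at least $1-\eta$,

$$\mathrm{MSE}(\lambda)\ge cR_n(\lambda).$$

If Assumption 2 also holds, then with probability at least $1-\eta$,

$$\mathrm{MSE}(\lambda)\le CR_n(\lambda).$$

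The second theorem concerns the best tuning. Define

$$K_n=\inf_g\big\{\|\beta-g\|_2^2+n^{-1/2}\|\nabla g\|_{4/3}\big\},\qquad \mathrm{MSE}^*=\inf_{\lambda\ge0}\mathrm{MSE}(\lambda).$$

A lower bound on $\mathrm{MSE}^*$ applies to every data-driven choice of $\lambda$, including BIC and cross-validation.

**Theorem 2.** Suppose that Assumption 1 holds, $n\ge n_0$ and $K_n\ge n^{-1}\log n$. With probability at least $1-\eta$,

$$\mathrm{MSE}^*\ge c\min\{K_n,(\log n)^{-6}\}.$$

If, in addition, Assumption 2 holds and $K_n\le(\log n)^{-26}$, then with probability at least $1-\eta$,

$$cK_n\le\mathrm{MSE}^*\le\mathrm{MSE}\big(n^{-1}K_n^{-1/2}\big)\le CK_n.$$

The grid bound of Hütter and Rigollet (2016) has, up to logarithms, the form of $K_n$ with $\|\nabla g\|_1$ in place of $\|\nabla g\|_{4/3}$. The price of the tree is this change of norm.

Because the bounds hold surface by surface, they identify the set on which a given rate is attained, the maxiset in the sense of Kerkyacharian and Picard (2000). We write $A_n\asymp_P a_n$ if both $A_n/a_n$ and $a_n/A_n$ are bounded in probability.

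**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\beta$ be fixed and not almost everywhere constant. For $0<\gamma\le1/2$, we have $\mathrm{MSE}^*=O_P(n^{-\gamma})$ if and only if $K_n=O(n^{-\gamma})$. Moreover, $n^{-1/2}=O_P(\mathrm{MSE}^*)$, and

$$\mathrm{MSE}^*\asymp_P n^{-1/2}\iff\beta\in W^{1,4/3}.$$

## 3. Analytical Studies

Assumptions 1 and 2 are in force throughout this section.

### 3.1. Study 1: Clustered Coefficients

Suppose that $\beta$ takes finitely many values, at mutual distances at least $d$. The clusters may be arbitrary measurable sets. Define

$$\omega(r)=\sup_{|h|\le r}\ \mathrm{area}\{s:\ s,s+h\in Q,\ \beta(s+h)\ne\beta(s)\}.$$

**Corollary 2.** For $0<\lambda\le1$, $J(\lambda)\asymp\omega(\sqrt\lambda)$, with constants depending only on $d,L,p$. If $\beta$ is fixed and $\omega(r)\asymp r^a$ as $r\to0$, with $0<a\le1$, then

$$\mathrm{MSE}^*\asymp_P n^{-2a/(4+a)}.$$

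In particular, $a=1$ for two or more clusters of positive area and finite perimeter. The rate is then $n^{-2/5}$, attained at $\lambda=n^{-4/5}$.

For regular boundaries in the intercept-only model, the MST is therefore polynomially worse than the nearest-neighbor graphs of Padilla et al. (2020). The choice $\lambda\asymp(\log n/n)^{1/2}$ in Theorem 1 of Li and Sang (2019) gives an error of order $(\log n/n)^{1/4}$.

There is no conflict with their theorem, because its restricted eigenvalue $\Phi$ degenerates. Take a location of degree at most four with an incident edge across which some coefficient jumps, and perturb that coefficient at that location only. The reparameterized perturbation lies in their cone, has norm at least one, and changes a single fitted value. Hence $\Phi\le L^2/n$ whenever such a location exists.

### 3.2. Study 2: Smoothly Varying Coefficients

**Corollary 3.** If $\beta$ is Hölder continuous of order $\alpha\in(0,1]$ and $\lambda=n^{-(2+\alpha)/(2+2\alpha)}$, then $\mathrm{MSE}(\lambda)=O_P(n^{-\alpha/(1+\alpha)})$, uniformly over Hölder balls.

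This is the minimax rate in the plane (Stone 1982), with no logarithmic loss. Corollary 1 also shows which singularities SCC absorbs at no cost in rate. The cusp $|s^{(1)}-1/2|^\alpha$, where $s^{(1)}$ is the first coordinate and $\alpha>0$, is estimated at rate $n^{-1/2}$ exactly when $\alpha>1/4$.

### 3.3. Study 3: Fronts

Let one coefficient be $\max[-1,\min\{1,(s^{(1)}-1/2)/w\}]$, and let the others be constant. The width $w=w_n\in(0,1/8]$ is arbitrary.

**Corollary 4.** $\mathrm{MSE}^*\asymp_P n^{-1/2}\max(w,n^{-2/5})^{-1/4}$.

In terms of its best error, SCC thus treats every front narrower than $n^{-2/5}$ as a jump, although the spacing between locations is only $n^{-1/2}$.

## 4. Conclusions and Discussion

Under our assumptions, the error of SCC is governed by a $4/3$-power of the gradient. This offers an explanation of both findings recalled in Section 1. The tree loses nothing in minimax rate on Hölder surfaces of order at most one, and it loses a power of $n$ at sharp boundaries.

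The results concern the unweighted objective (1) with uniform locations in a square. They do not cover edge weights, standardization of the reparameterized design, random trees on lattices, or higher dimensions. We have not optimized the logarithmic restrictions or the constants.

Covariates that are continuous random fields, as in the simulations of Li and Sang (2019), are not covered by Assumption 2. The lower bounds still apply, with $L$ chosen so that the field is bounded by $L$ with high probability. We claim no matching bound for the coefficients in that case.

## Supplementary Materials: Proofs

We take $n$ large throughout. When a fixed number of events are intersected, $\eta$ is rescaled without comment.

### S1. An Adaptive Decomposition

Write $Q(z,r)=\{s\in Q:|s-z|_\infty\le r\}$ for $z\in Q$. For $r\le1$ this is a rectangle with sides between $r$ and $2r$, which we call a *window*. For a window $S$, let $\beta_S$ be the mean of $\beta$ on $S$, and put

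$$D(S)=\min_{v\in\mathbb R^p}\int_S|\beta-v|,\qquad V(S)=\int_S|\beta-\beta_S|^2.$$

Note that $\int_S|\beta-\beta_S|\le2D(S)$. A dyadic square $W$ has center $z_W$ and side $r_W$, and $aW$ is the concentric square of side $ar_W$. The next lemma is a Whitney-type version of adaptive partitioning (Birman and Solomjak 1967).

**Lemma 1.** Fix $M\ge20$ and $\lambda>0$, and let constants depend also on $M$.

(a) There is a finite family $\mathcal S$ of windows $S=Q(z_S,r_S)$, with $r_S\ge c\min(1,\sqrt\lambda)$ and $D(S)\le\lambda$, such that each point lies in at most $C$ of the sets $Q(z_S,Mr_S)$ and

$$cJ(\lambda)\le\sum_{S\in\mathcal S}V(S)\le CJ(\lambda).$$

If $D(Q)\le\lambda$, one can take $\mathcal S=\{Q\}$.

(b) If $D(Q)>\lambda$, there is a partition $\mathcal W$ of $Q$ into dyadic squares with $c\sqrt\lambda\le r_W\le1/40$ such that

$$5W\cap5W'\ne\emptyset\ \Longrightarrow\ r_{W'}\le3r_W\ \text{ and }\ |\beta_W-\beta_{W'}|\le C\lambda r_W^{-2},\tag{2}$$

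$$\Sigma:=\sum_{W\in\mathcal W}\{V(W)+\lambda^2r_W^{-2}\}\le CJ(\lambda).\tag{3}$$

*Proof. Step 1: one window.* Let $D(S)\le\lambda$ and $\phi=\beta-\beta_S$. Hölder's inequality gives $\|\phi\|_{L^{4/3}(S)}\le(2\lambda)^{1/2}V(S)^{1/4}$. The Sobolev–Poincaré inequality

$$\|g-g_S\|_{L^4(S)}\le C\|\nabla g\|_{L^{4/3}(S)}$$

holds with one constant for all windows, by scale invariance. Since $V(S)=\int_S\phi^{\mathrm T}(\beta-g)+\int_S\phi^{\mathrm T}(g-g_S)$, the inequalities of Hölder and Young yield

$$V(S)\le C\int_S|\beta-g|^2+C\lambda^{2/3}\int_S|\nabla g|^{4/3}.$$

Hence $\sum V(S)\le CJ(\lambda)$ for every family of such windows with bounded overlap. As $J(\lambda)\le V(Q)$, this settles the case $D(Q)\le\lambda$.

*Step 2: the partition.* Let $D(Q)>\lambda$ and $h(s)=\max\{r:D(Q(s,r))\le\lambda\}$. By continuity, $D(Q(s,h(s)))=\lambda$, so $(\lambda/4L)^{1/2}\le h<1$. Since $D$ is monotone under inclusion, $h$ is 1-Lipschitz for $|\cdot|_\infty$.

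Let $\mathcal W$ consist of the maximal dyadic squares with $2Mr_W\le\inf_Wh$. Maximality gives

$$2Mr_W\le h\le(4M+2)r_W\quad\text{on }W.$$

On $Q(z_W,Mr_W)$ we have $Mr_W\le h\le(5M+2)r_W$. These sets therefore have bounded overlap, by comparison of areas.

If $5W$ meets $5W'$, then $2Mr_{W'}\le(4M+2)r_W+2.5(r_W+r_{W'})$. So $r_{W'}\le3r_W$, and symmetrically. Both squares then lie in $Q(z_W,h(z_W))$. Comparing their means with the minimizing $v$ for that window proves (2).

Take a Lipschitz partition of unity $\{\chi_W\}$, with $\chi_W$ supported in $2W$ and $|\nabla\chi_W|\le C/r_W$. Put $g=\sum_W\chi_W\beta_W$. By (2), on $W$ we have $|g-\beta_W|\le C\lambda r_W^{-2}$ and $|\nabla g|\le C\lambda r_W^{-3}$. Thus $J(\lambda)\le C\Sigma$.

*Step 3: the family.* Scan the centers $z_W$ in order of increasing $h$. Keep $z$ if $Q(z,Mh(z))$ is disjoint from the corresponding sets already kept. Call the kept centers $z_k$, and put $h_k=h(z_k)$ and $S_k=Q(z_k,h_k)$.

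For each $W$ there is a $k$ with $h_k\le h(z_W)$ and $|z_W-z_k|_\infty\le2Mh(z_W)$. Hence $r_W\ge c(h_k+|s-z_k|)$ for $s\in W$, and

$$\sum_Wr_W^{-2}=\sum_W\int_Wr_W^{-4}\le C\sum_k\int_{\mathbb R^2}\frac{ds}{(h_k+|s-z_k|)^4}\le C\sum_kh_k^{-2}.$$

Also $V(S_k)\ge D(S_k)^2/(4h_k^2)=\lambda^2/(4h_k^2)$. Let $\mathcal S$ consist of the $S_k$ and the squares $W=Q(z_W,r_W/2)$. Then

$$cJ(\lambda)\le\Sigma\le C\sum_{S\in\mathcal S}V(S)\le CJ(\lambda),$$

where the last inequality is Step 1. ∎

### S2. Geometry of the Tree

Choose a regular grid on $Q$ of mesh $\rho/3$, where $\rho$ is a sufficiently large multiple of $(\log n/n)^{1/2}$. Let $\Omega_n$ be the event that every cell contains between one and $C\log n$ locations. Then $P(\Omega_n)\to1$, and on $\Omega_n$ all tree edges have length at most $\rho$.

Put a closed disc of radius $t/2$ around each location, where $n(t/2)^2$ is the critical intensity for Poisson percolation of unit discs. Thus $t\asymp n^{-1/2}$ and $t=o(\rho)$. The union of the discs is *occupied* and its complement is *vacant*. A *component* is the set of centers in a connected component of the occupied set. We use five facts.

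**(F1)** The tree has degrees at most six, and its edges do not cross. The open rhombi with angles $60^\circ$ and $120^\circ$ whose long diagonals are the edges are pairwise disjoint (Gilbert and Pollak 1968).

**(F2)** Each component spans a subtree whose edges have length at most $t$. This follows from Kruskal's algorithm.

**(F3)** If a disc meets a tree edge $uv$, its center $z$ is in the component of $u$ or of $v$. Indeed, by minimality of the tree, $z$ is outside the open disc with diameter $uv$. A point $q$ of the edge with $|q-z|\le t/2$ therefore has $\min(|q-u|,|q-v|)\le t/2$.

**(F4)** Consider a Poisson process of intensity $n$ on the plane and a rectangle of bounded aspect ratio with sides at least $t$. The probability of an occupied crossing in either given direction lies in $[c,1-c]$ (Ahlberg, Tassion, and Teixeira 2018, Theorem 1.1(ii)). By planar duality, the same holds for vacant crossings.

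**(F5)** In a region of area $a\le1/2$ in $Q$, the law of our locations has density at most 5 with respect to that Poisson process. On configurations of $k$ points, the density is $P\{\mathrm{Poi}(n-na)=n-k\}/P\{\mathrm{Poi}(n)=n\}$, which Stirling's formula bounds by 5.

The next two lemmas adapt ideas of Aizenman et al. (1999). We prove them because we need a fixed sample size and estimates up to $\partial Q$.

For a dyadic square $W$, let $N_W$ be the least number of edges whose removal separates the locations in $W$ from those outside $3W$. On $\Omega_n$, if $r_W\ge\rho$, the edges of such a minimum cut lie in $5W$.

**Lemma 2.** If $10\rho\le r_W\le1/8$, then $P(\Omega_n\cap\{N_W>k\})\le Ce^{-ck}$ for all $k\ge0$.

*Proof.* Work on $\Omega_n$. By Menger's theorem and (F1), there are at least $N_W/6$ vertex-disjoint tree paths from $W$ to the outside of $3W$. At least a quarter of them first leave $3W$ through the same side, say the right one. Each of these crosses, from left to right, the rectangle $\Pi$ consisting of the part of $3W\cap Q$ to the right of $W$. Since $W$ is dyadic, the vertical sides of $\Pi$ are at distance at least $r_W$ from those of $Q$.

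Choose crossing arcs $\alpha_1,\alpha_2,\dots$ in these paths, ordered from bottom to top, that touch the vertical sides of $\Pi$ only at their ends. Let $\gamma_j$ be the smallest tree path containing $\alpha_j$. Divide $\Pi$ into five equal vertical slabs $\Pi_1,\dots,\Pi_5$. The initial parts of the arcs cross $\Pi_1$, and their final parts cross $\Pi_5$.

For each consecutive pair $j,j+1$, at least one of the following holds.

1. A vacant path crosses $\Pi_1$ between the initial parts of $\alpha_j$ and $\alpha_{j+1}$.
2. A vacant path crosses $\Pi_5$ between their final parts.
3. A subpath of $\gamma_j$, with all edges of length at most $t$, crosses $\Pi_3$.

Indeed, if 1 and 2 fail, planar duality gives occupied paths joining the two arcs in $\Pi_1$ and in $\Pi_5$. By (F3), each of the two corresponding components contains a vertex of $\gamma_j$ and a vertex of $\gamma_{j+1}$. Two disjoint subtrees cannot both meet two disjoint tree paths, as this would create a cycle. So the components coincide, by (F2). This component contains vertices of $\gamma_j$ within $\rho$ of $\Pi_1$ and of $\Pi_5$, and (F2) gives 3.

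One alternative therefore occurs for $m\ge N_W/72-1$ indices. In case 3, we have $m$ occupied crossings of $\Pi_3$ that use disjoint sets of locations.

In case 1, we have ordered vacant crossings $\pi_1,\dots,\pi_m$ of $\Pi_1$, separated by distinct tree arcs. Case 2 is identical. We claim that a segment of length at most $t/4$ in $\Pi_1$ meets at most three of the $\pi_i$. Otherwise it meets three distinct tree edges. It also contains a vacant point, so all its points are at distance more than $t/4$ from every location. The three rhombi of (F1) then contain disjoint open discs of radius $t/8$ centered on the segment, which is impossible.

A segment of length at most $t$ thus meets at most 12 of the $\pi_i$. Consequently $\pi_{13},\pi_{25},\dots$, with indices up to $m-12$, are at distance more than $t$ from one another and from $\partial Q$. This gives at least $m/12-2$ vacant crossings certified by disjoint empty regions inside $Q$.

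These events depend only on the locations within distance $t$ of $\Pi$, so by (F5) we may bound them for the Poisson process. By (F4) and the inequality of van den Berg and Kesten (1985), $q$ disjointly certified crossings of one type have probability at most $(1-c)^q$. To use the discrete form of that inequality, apply it to the indicators that the cells of a fine grid are nonempty, and let the mesh tend to zero. Almost surely no two points are at distance exactly $t$, so the certificates remain valid and disjoint on all sufficiently fine grids, and Fatou's lemma applies. ∎

**Lemma 3.** For each $\delta>0$ there is an $M\ge20$ with the following property. For every window $S=Q(z,r)$ with $r\ge\rho$, there is an event $A_S$ on which all tree paths between locations in $S$ stay in $Q(z,Mr)$, and

$$E\Big[1_{A_S^c}\,\frac1n\sum_{s_i\in S}f(s_i)\Big]\le\delta\int_Sf\qquad\text{for all }f\ge0.$$

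*Proof.* Let $u_j=16^jr$ for $1\le j\le H$, and let $M=20\cdot16^H$. If $5u_H>1/4$, then $Q(z,Mr)=Q$ and there is nothing to prove. Otherwise $Q(z,5u_H)$ has area at most $1/4$. By (F5), we may work with a Poisson process restricted to $Q$.

By symmetry, assume $z\in[0,1/2]^2$. Discard the at most two indices $j$ for which a coordinate of $z$ lies in $[u_j/2,5u_j]$. For a remaining $u=u_j$, consider the annuli

$$u\le|s-z|_\infty\le2u\qquad\text{and}\qquad3u\le|s-z|_\infty\le4u.$$

Each is a union of four overlapping rectangles of width $u$. Each rectangle misses $Q$, stays at distance at least $u$ from $\partial Q$, or meets $Q$ in a shorter rectangle with one short side on $\partial Q$. Require a lengthwise occupied crossing of each nonempty inner rectangle, and a lengthwise vacant crossing of each nonempty outer one.

Each of these events has probability at least $c$. This follows from (F4), except for an occupied crossing that must reach $\partial Q$ using only centers in $Q$. For that case, say the short side is on the bottom of $Q$.

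With probability at least $c$, the process on the whole plane has a chain of discs crossing the middle third of the rectangle from top to bottom. The first center in the chain with height at most $3t$ has height above $2t$. Hence, for one fixed $a\in\{2t,5t/2\}$, the following event has probability at least $c/2$: the points above height $a$ contain a chain along the middle third, from the top to a center $w$ of height at most $a+t/2$.

Given those points, choose such a $w$. Require a point in each disc of radius $t/10$ centered directly below $w$ at heights $a-t/4,\ a-3t/4,\dots,t/4$. This has conditional probability at least $c$, and it completes the crossing.

By the Harris–FKG inequality (Meester and Roy 1996) and the independence of the two annuli, all requirements at scale $u$ hold with probability at least $c$. They produce a connected occupied barrier around $S$ in $Q$, surrounded by a vacant barrier.

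Suppose that a tree path between two locations in $S$ then has a vertex $v$ outside $Q(z,4u)$. The path meets the occupied barrier both before and after $v$. By (F3) and (F2), $v$ belongs to the component of that barrier. An occupied polygonal path in $Q$ must then cross the vacant barrier, a contradiction.

Let $A_S$ be the event that some remaining scale succeeds. For the Poisson process, the scales are independent of one another and of the points in $S$. By (F5), the required inequality holds with constant $5(1-c)^{H-2}$. Choose $H$ so that this is at most $\delta$. ∎

### S3. Proof of Proposition 1

Since $n\lambda\ge(\log n)^2$, all squares and windows in Lemma 1 have sides much larger than $\rho$.

*Upper bound.* If $D(Q)\le\lambda$, the choice $b_i=\beta_Q$ gives $EJ_n(\lambda)\le V(Q)\le CJ(\lambda)$.

Otherwise take $\mathcal W$ from Lemma 1 with $M=20$, and remove a minimum cut of $N_W$ edges for each $W$. A resulting piece that meets $W$ lies in $3W$. On each piece, set $b_i=\beta_{W'}$, where $W'$ is the square containing the location of smallest index in that piece.

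By (2), on $\Omega_n$ each edge removed for $W$ carries a jump of at most $C\lambda r_W^{-2}$. Also $|b_i-\beta_W|\le C\lambda r_W^{-2}$ for $s_i\in W$. Lemma 2 and (3) give

$$E[1_{\Omega_n}J_n(\lambda)]\le C\sum_W\big\{V(W)+\lambda^2r_W^{-2}\big(1+E[1_{\Omega_n}N_W]\big)\big\}\le CJ(\lambda).$$

Markov's inequality completes this part.

*Lower bound.* Take $M$ from Lemma 3 with $\delta=\eta/8$, and take $\mathcal S$ from Lemma 1. Put $\bar V=\sum_SV(S)$, which is of the same order as $J(\lambda)$.

Let $n_S$ be the number of locations in $S$. The family has at most $Cn$ members. By Bernstein's inequality, with probability tending to one, every $S$ satisfies

$$n_S\ge\log n,\qquad \frac1n\sum_{s_i\in S}|\beta(s_i)-\beta_S|\le4\lambda.\tag{4}$$

For $s_i\in S$, let $\phi_i$ be $\beta(s_i)$ minus the sample mean of $\beta$ in $S$. Put $\hat V_S=n^{-1}\sum_{s_i\in S}|\phi_i|^2$. Then $\sum_{s_i\in S}\phi_i=0$, and $n^{-1}\sum_{s_i\in S}|\phi_i|\le8\lambda$ by (4).

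Let $\mathrm{TV}_S(b)$ be the variation over the edges in $Q(z_S,Mr_S)$. On $A_S$, any two values of $b$ in $S$ differ by at most $\mathrm{TV}_S(b)$. Fix $s_{i_0}\in S$ and write

$$n\hat V_S=\sum_{s_i\in S}\phi_i^{\mathrm T}\{\beta(s_i)-b_i\}+\sum_{s_i\in S}\phi_i^{\mathrm T}(b_i-b_{i_0}).$$

It follows that, for every $b$,

$$\hat V_S\le\frac1n\sum_{s_i\in S}|b_i-\beta(s_i)|^2+16\lambda\,\mathrm{TV}_S(b).$$

By bounded overlap, $\sum_S1_{A_S}\hat V_S\le CJ_n(\lambda)$.

Now $\hat V_S=\tilde V_S-\xi_S$, where

$$\tilde V_S=\frac1n\sum_{s_i\in S}|\beta(s_i)-\beta_S|^2,\qquad \xi_S=\frac1{nn_S}\Big|\sum_{s_i\in S}\{\beta(s_i)-\beta_S\}\Big|^2.$$

We bound three sums.

- The sum $\sum_S\tilde V_S$ has mean $\bar V$ and variance at most $C\bar V/n$. If $\bar V\ge C'/n$ with $C'$ large, it exceeds $\bar V/2$ with probability at least $1-\eta$.
- By Lemma 3 and Markov's inequality, $\sum_S1_{A_S^c}\tilde V_S\le\bar V/8$ with probability at least $1-\eta$.
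- The expectation of $\sum_S\xi_S$ on the event (4) is at most $\bar V/\log n$. So this sum is at most $\bar V/8$ with probability tending to one.

Together these give $J_n(\lambda)\ge c\bar V$. If instead $\bar V<C'/n$, the claimed bound is trivial for small $c$. ∎

### S4. A Prediction Bound for Any Bounded Design

From now on, write $\nu=n\lambda$ and $Xu=(x_i^{\mathrm T}u_i)_{i\le n}$, and identify $\beta$ with $(\beta(s_i))_{i\le n}$ when convenient. Let $\theta$ attain $J_n(\lambda)$. By truncation, its coordinates lie in $[-L,L]$.

**Lemma 4.** Under Assumption 1, if $\nu\ge(\log n)^2$, then with probability at least $1-\eta$,

$$n^{-1}\|X(\hat b-\beta)\|^2+\lambda\,\mathrm{TV}(\hat b)+J_n(\lambda)\le C\{R_n(\lambda)+n^{-1}\}.$$

*Proof.* Put

$$Z=\sup_u\big\{2\epsilon^{\mathrm T}Xu-\tfrac14\|Xu\|^2-\tfrac\nu2\mathrm{TV}(u)\big\}.$$

Comparing $\hat b$ with $\theta$ in (1) gives

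$$\|X(\hat b-\beta)\|^2+\nu\,\mathrm{TV}(\hat b)\le3\|X(\theta-\beta)\|^2+3\nu\,\mathrm{TV}(\theta)+2Z.$$

By Proposition 1 and Markov's inequality, it suffices to show $EZ\le C(1+n/\nu^2)$. This is a regression form of a standard univariate estimate (Mammen and van de Geer 1997).

Condition on the design and order the locations by depth-first search. The variation of $u$ in this order is at most $2\mathrm{TV}(u)$ (Padilla et al. 2018, Lemma 1). Let $m$ be a power of two with $\nu^2\le m<2\nu^2$. At level $j=0,\dots,\log_2m$, divide the ordered indices into consecutive intervals of length $m2^{-j}$, truncating the last.

For an interval $I$, let $U_I=\{(x_i^{\mathrm T}v)_{i\in I}:v\in\mathbb R^p\}$. If $I$ has children $I'$ and $I''$, let $P_I$ project onto $(U_{I'}\oplus U_{I''})\ominus U_I$, which has dimension at most $2p$. These spaces and the level-zero spaces $U_I$ decompose the range of $X$ orthogonally.

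The norm $\|P_IXu\|$ is at most the distance of $(Xu)_I$ from $U_I$. That distance is at most $L|I|^{1/2}$ times the variation of $u$ along $I$. With $a_j=c2^{j/4}$ and $c$ small, we get

$$\sum_j\sum_{I\text{ at level }j}2a_j\|P_IXu\|\le4L\sqrt m\,\mathrm{TV}(u)\sum_ja_j2^{-j/2}\le\tfrac\nu2\mathrm{TV}(u).$$

Maximizing separately in each subspace,

$$Z\le4\sum_{I\text{ at level }0}\|\mathrm{proj}_{U_I}\epsilon\|^2+4\sum_j\sum_{I\text{ at level }j}(\|P_I\epsilon\|-a_j)_+^2.$$

Level $j$ has at most $2^j(1+n/m)$ intervals, and

$$E(\|P_I\epsilon\|-a_j)_+^2\le a_j^{-6}E\|P_I\epsilon\|^8\le C2^{-3j/2}.$$

Summation proves the claim. ∎

### S5. Lower Bounds

For any integer $1\le m\le n$, the tree can be partitioned into connected *blocks* of between $m$ and $7m$ vertices, using only the locations. Root the tree and repeatedly detach a minimal descendant subtree with at least $m$ vertices. By (F1), it has at most $6m$ vertices. Attach any remainder to the last block.

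**Lemma 5.** Let Assumption 1 hold and $\nu_0=n\lambda_0\ge(\log n)^3$. Each conclusion below holds with probability at least $1-\eta$.

(a) If $\nu_0^{-2}\ge\log n/(2n)$, then $\inf_{\lambda\le\lambda_0}\mathrm{MSE}(\lambda)\ge c\nu_0^{-2}$.

(b) If $J(\lambda_0)\ge\max\{\nu_0^{-2},\log n/(2n)\}$, then $\inf_{\lambda\ge\lambda_0}\mathrm{MSE}(\lambda)\ge cJ(\lambda_0)$.

*Proof.* (a) Use blocks with $m=\lceil\nu_0^2\rceil$. The blocks themselves form a tree, so at least half of them have at most four boundary edges. Shifting the intercept on such a block $B$ cannot decrease (1). Hence, for all $\lambda\le\lambda_0$,

$$\Big|\sum_{i\in B}\big[\epsilon_i-x_i^{\mathrm T}\{\hat b_i-\beta(s_i)\}\big]\Big|\le2\nu_0\le2|B|^{1/2}.$$

If $|\sum_{i\in B}\epsilon_i|\ge3|B|^{1/2}$, the Cauchy–Schwarz inequality gives $\sum_{i\in B}|\hat b_i-\beta(s_i)|^2\ge L^{-2}$. Given the design, these events are independent and each has probability at least $c$. There are at least $cn/\nu_0^2\ge c\log n$ eligible blocks, so Chebyshev's inequality proves (a).

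(b) Comparing the objectives at two tuning parameters shows that $\mathrm{TV}(\hat b(\lambda))$ is nonincreasing in $\lambda$. By Lemma 4,

$$\lambda_0\mathrm{TV}(\hat b(\lambda))\le CJ(\lambda_0)\quad\text{for all }\lambda\ge\lambda_0.$$

For fixed $\delta\in(0,1)$, the definition of $J$ gives $J(\delta\lambda_0)\ge\delta^{2/3}J(\lambda_0)$. Applying Proposition 1 at $\delta\lambda_0$, we obtain

$$\mathrm{MSE}(\lambda)\ge J_n(\delta\lambda_0)-\delta\lambda_0\mathrm{TV}(\hat b(\lambda))\ge(c\delta^{2/3}-C\delta)J(\lambda_0)-n^{-1}.$$

Here $c$ and $C$ do not depend on $\delta$. Choose $\delta$ small, and use $nJ(\lambda_0)\ge(\log n)/2$ to absorb the last term. ∎

### S6. From Prediction to Coefficients

**Lemma 6.** Under Assumptions 1 and 2, if $\nu\ge(\log n)^{13}$, then with probability at least $1-\eta$,

$$\mathrm{MSE}(\lambda)\le C\{R_n(\lambda)+n^{-1}\}.$$

*Proof.* Form two partitions, into *small* blocks with $m_0=\lceil(\log n)^2\rceil$ and *large* blocks with $m_1=\lceil(\log n)^8\rceil$. By Hoeffding's inequality given $\mathcal F$, with probability tending to one all blocks satisfy $\sum_{i\in B}x_ix_i^{\mathrm T}\succeq\kappa|B|I_p/2$. On this event, for every $u$,

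$$\max_{i\in B}|u_i|\le C\big\{|B|^{-1/2}\|Xu\|_B+\mathrm{TV}_B(u)\big\},\tag{5}$$

where the subscript $B$ denotes restriction to the block. We first exclude large local spikes by showing that

$$\mathrm{TV}_B(\hat b)\le C\nu/m_0\quad\text{for every small block }B.\tag{6}$$

The argument uses exponential weights in the manner of Agmon (1982).

Choose a dyadic $r\in[7m_1\rho,14m_1\rho]$, and put $k_0=(\log n)^2$ and $\ell=r(\log n)^3$. With probability tending to one, $\Omega_n$ holds, $\max_iy_i^2\le C\log n$, and, by Lemma 2, $N_W\le k_0$ for all dyadic squares of side $r$. Remove the corresponding cuts. The resulting pieces have diameter at most $5r$.

Fix a location $z$. Let $\varphi_i=\exp(-d_i/\ell)$, where $d_i$ is the distance from $z$ to the piece containing $s_i$. These weights agree across every edge that was not cut. Across a cut edge, and within a large block, their ratio is at most $1+Cr/\ell$.

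Let $\mathcal B$ be the set of large blocks that contain an endpoint of a cut edge, and put $\varphi_B=\min_{i\in B}\varphi_i$. A large block has diameter at most $r$, so it meets at most $Ck_0$ cut edges. Summing over grid cells and over dyadic squares, respectively, gives

$$\sum_i\varphi_i\le Cn\ell^2,\qquad\sum_{B\in\mathcal B}\varphi_B\le Ck_0(\ell/r)^2.\tag{7}$$

Orient the edges arbitrarily, and put $f=X\hat b$ and $T=\sum_{(i,j)\in\mathbb E}\varphi_i|\hat b_i-\hat b_j|_1$. Compare $\hat b$ with $((1-\delta\varphi_i)\hat b_i)_i$ in (1) and let $\delta\downarrow0$. Using $2y_if_i-2f_i^2\le y_i^2-f_i^2$, we obtain

$$\sum_i\varphi_if_i^2+\nu T\le\sum_i\varphi_iy_i^2+\nu\sum_{(i,j)\in\mathbb E}|\varphi_i-\varphi_j|\,|\hat b_j|_1.$$

Put $\zeta=Ck_0r/\ell$, which tends to zero. By (5), the last term is at most

$$\zeta\nu\sum_{B\in\mathcal B}\varphi_B\big\{m_1^{-1/2}\|f\|_B+\mathrm{TV}_B(\hat b)\big\}\le\sum_i\varphi_if_i^2+\frac{\zeta^2\nu^2}{m_1}\sum_{B\in\mathcal B}\varphi_B+\frac\nu2T.$$

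With (7), this gives

$$T\le C\Big\{\frac{n\ell^2\log n}{\nu}+\frac{k_0^3\nu}{m_1}\Big\}\le C\Big\{\frac{(\log n)^{24}}\nu+\frac\nu{(\log n)^2}\Big\}\le\frac{C\nu}{m_0}.$$

On the small block containing $z$ we have $\varphi_i\ge1/2$. The events used do not depend on $z$, so (6) follows.

Since $\theta$ is bounded, we also have $\mathrm{TV}_B(\theta)\le Cm_0\le C\nu/m_0$ on small blocks. Apply (5) to $\hat b-\theta$ and sum over these blocks:

$$\sum_i|\hat b_i-\theta_i|^2\le C\|X(\hat b-\theta)\|^2+Cm_0\sum_B\mathrm{TV}_B(\hat b-\theta)^2\le C\|X(\hat b-\theta)\|^2+C\nu\{\mathrm{TV}(\hat b)+\mathrm{TV}(\theta)\}.$$

Lemma 4 and the definition of $\theta$ finish the proof. ∎

### S7. Proofs of the Theorems and Corollaries

*Proof of Theorem 1.* The upper bound is Lemma 6. For the lower bound, apply Lemma 5 with $\lambda_0=\lambda$. Use part (a) if $(n\lambda)^{-2}\ge J(\lambda)$, and part (b) otherwise. ∎

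*Proof of Theorem 2.* For every $g$ and $\lambda>0$,

$$n^{-1/2}\|\nabla g\|_{4/3}=\{(n\lambda)^{-2}\}^{1/4}\Big\{\lambda^{2/3}\int|\nabla g|^{4/3}\Big\}^{3/4}.$$

Hence $K_n\le R_n(\lambda)$. Choose $\lambda_0$ with $(n\lambda_0)^{-2}=\frac12\min\{K_n,(\log n)^{-6}\}$. Then $J(\lambda_0)\ge(n\lambda_0)^{-2}$, so both parts of Lemma 5 apply. This proves the lower bound.

For the upper bound, take $g$ with $\|\beta-g\|_2^2+n^{-1/2}\|\nabla g\|_{4/3}\le2K_n$, and let $\lambda=n^{-1}K_n^{-1/2}$. Then $\lambda^{2/3}\int|\nabla g|^{4/3}\le2^{4/3}K_n$, so $R_n(\lambda)\le CK_n$. Since $n\lambda\ge(\log n)^{13}$, Lemma 6 applies. ∎

This proof also shows that $K_n\asymp\inf_\lambda R_n(\lambda)$.

*Proof of Corollary 1.* We have $K_n\ge n^{-1/2}K_1$, and $K_1>0$ because $\beta$ is not almost everywhere constant. The first two assertions now follow from Theorem 2.

If $\beta\in W^{1,4/3}$, the choice $g=\beta$ gives $K_n=O(n^{-1/2})$. Conversely, if $K_n=O(n^{-1/2})$, there are $g_n\to\beta$ in $L^2$ with gradients bounded in $L^{4/3}$. Weak compactness gives $\beta\in W^{1,4/3}$. ∎

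*Proof of Corollary 2.* Since $Q$ is convex,

$$\int|g(s+h)-g(s)|^{4/3}\,ds\le|h|^{4/3}\int_Q|\nabla g|^{4/3},$$

where the left integral is over $s,s+h\in Q$. The triangle and Markov inequalities then give, for any surface $\beta$ and any $d>0$,

$$\mathrm{area}\{s:|\beta(s+h)-\beta(s)|\ge d\}\le C_d\Big\{\|\beta-g\|_2^2+|h|^{4/3}\int_Q|\nabla g|^{4/3}\Big\}.\tag{8}$$

Thus $\omega(\sqrt\lambda)\le CJ(\lambda)$.

Conversely, reflect $\beta$ across the sides of $Q$ and mollify it at scale $r=\sqrt\lambda$. The result $g$ satisfies

$$|g|\le L,\qquad|\nabla g|\le C/r,\qquad\|g-\beta\|_1+r\|\nabla g\|_1\le C\omega(r).$$

Hence $J(\lambda)\le C\omega(r)(1+\lambda^{2/3}r^{-4/3})\le C\omega(\sqrt\lambda)$.

Minimizing $(n\lambda)^{-2}+\lambda^{a/2}$ gives the stated rate, by Theorem 2. Finite perimeter implies $\omega(r)\le Cr$. The subadditivity $\omega(kr)\le k\omega(r)$, for integers $k\ge1$, implies $\omega(r)\ge cr$ for $r\le1$ when $\beta$ is not almost everywhere constant. ∎

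*Proof of Corollary 3.* Mollification at scale $r=n^{-1/(2+2\alpha)}$ gives $|g-\beta|\le Cr^\alpha$ and $|\nabla g|\le Cr^{\alpha-1}$. Since $\lambda=r^{2+\alpha}$, we obtain $R_n(\lambda)\le Cr^{2\alpha}$. Apply Lemma 6. ∎

*Proof of Corollary 4.* Put $w'=\max(w,n^{-2/5})$, so that $w'\ge n^{-1/2}w'^{-1/4}$. Taking $g$ to be the front of width $w'$ gives $K_n\le Cn^{-1/2}w'^{-1/4}$.

For $h=(4w',0)$, the set in (8) with $d=2$ has area at least $2w'$. Every $g$ therefore has either $\|\beta-g\|_2^2\ge cw'$ or $\|\nabla g\|_{4/3}\ge cw'^{-1/4}$. So $K_n\asymp n^{-1/2}w'^{-1/4}$, and Theorem 2 applies. ∎

## References

Agmon, S. (1982), *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton: Princeton University Press.

Ahlberg, D., Tassion, V., and Teixeira, A. (2018), "Sharpness of the Phase Transition for Continuum Percolation in $\mathbb R^2$," *Probability Theory and Related Fields*, 172, 525–581.

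Aizenman, M., Burchard, A., Newman, C. M., and Wilson, D. B. (1999), "Scaling Limits for Minimal and Random Spanning Trees in Two Dimensions," *Random Structures and Algorithms*, 15, 319–367.

Birman, M. S., and Solomjak, M. Z. (1967), "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$," *Matematicheskii Sbornik*, 73.

Chatterjee, S., and Ghoshal, D. (2026), "Pointwise Minmax Representations for Total Variation Denoising on Graphs," arXiv:2611.25287.

Fan, Z., and Guan, L. (2018), "Approximate $\ell_0$-Penalized Estimation of Piecewise-Constant Signals on Graphs," *Annals of Statistics*, 46, 3217–3245.

Gilbert, E. N., and Pollak, H. O. (1968), "Steiner Minimal Trees," *SIAM Journal on Applied Mathematics*, 16, 1–29.

Huang, K., and Sang, H. (2025), "Consistent Bayesian Spatial Domain Partitioning Using Predictive Spanning Tree Methods," arXiv:2508.08324.

Hütter, J.-C., and Rigollet, P. (2016), "Optimal Rates for Total Variation Denoising," *Conference on Learning Theory*, arXiv:1603.09388.

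Kerkyacharian, G., and Picard, D. (2000), "Thresholding Algorithms, Maxisets and Well-Concentrated Bases," *Test*, 9, 283–344.

Li, F., and Sang, H. (2019), "Spatial Homogeneity Pursuit of Regression Coefficients for Large Datasets," *Journal of the American Statistical Association*, 114, 1050–1062.

Lin, F., Tang, Y., Zhu, H., and Zhu, Z. (2020), "Spatially Clustered Varying Coefficient Model," arXiv:2007.09927.

Mammen, E., and van de Geer, S. (1997), "Locally Adaptive Regression Splines," *Annals of Statistics*, 25, 387–413.

Meester, R., and Roy, R. (1996), *Continuum Percolation*, Cambridge: Cambridge University Press.

Ortelli, F., and van de Geer, S. (2018), "On the Total Variation Regularized Estimator Over a Class of Tree Graphs," *Electronic Journal of Statistics*, 12, 4517–4570.

Padilla, O. H. M., Sharpnack, J., Chen, Y., and Witten, D. M. (2020), "Adaptive Nonparametric Regression With the K-Nearest Neighbour Fused Lasso," *Biometrika*, 107, 293–310.

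Padilla, O. H. M., Sharpnack, J., Scott, J. G., and Tibshirani, R. J. (2018), "The DFS Fused Lasso: Linear-Time Denoising Over General Graphs," *Journal of Machine Learning Research*, 18(176), 1–36.

Stone, C. J. (1982), "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics*, 10, 1040–1053.

van den Berg, J., and Kesten, H. (1985), "Inequalities With Applications to Percolation and Reliability," *Journal of Applied Probability*, 22, 556–569.
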